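# Modular Geometric Motion of Serial Revolute Manipulators at a Cost Independent of the Number of Joints

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular geometric controllers treat each link of a manipulator as a free rigid body, although the joints forbid most free motions. This paper proves that the joints cost only a universal constant factor in link angular speed. The result holds for every fixed-base serial arm with unlimited revolute joints and no collision constraints. If no link attitude differs by more than $\varepsilon$ between two configurations, then a smooth motion joins them in unit time with all link angular velocities and accelerations at most $C\varepsilon$. The constant, which is not computed, is independent of the number of joints, the geometry and the configurations, singular ones included. Hence the minimum transfer time under a link angular speed limit is within a constant factor of that of the disconnected links. Joint-space interpolation can lose a factor of order $n$ on an $n$-joint arm. When the angles between successive axes have a sufficiently large sum, the arm splits into independently planned modules whose interface links follow their own geodesics on $SO(3)$. For an arm starting at rest with unknown inertias, an adaptive controller attains corresponding tracking bounds, up to an arm-dependent residual that vanishes as the adaptation gain grows.

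## 1. INTRODUCTION

Serial manipulators range from industrial arms to hyper-redundant mechanisms that work in confined spaces [7]. For a long arm, clearance and inertial load depend on the motion of every link. A design method for such arms should therefore control the links, with guarantees that survive the addition of joints.

Geometric control supplies an error for one rigid body, namely the logarithm of its displacement from the target [2]. Virtual decomposition control supplies a way to assemble body-level controllers [3], and has recently been carried to flexible chains [4]. Hejrati, Barjini, Alcan and Mattila [1] combine these ideas with the physically consistent adaptation law of [6]. In their design, each link receives the corrective velocity that it would receive as a free body.

These velocities need not be compatible with the joints (Remark 2). The usual feasible choice corrects each joint angle separately [3, 5], but it can amplify arbitrarily small link errors into a half-turn of the tip (Proposition 1). This is a nonlinear failure of string stability [8]. A question therefore precedes any link-level design: *can small link errors always be removed by comparably slow link motions, however long the arm is?*

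Related work addresses other measures of cost. Linkage reconfiguration algorithms count elementary moves [9]. Panina and Siersma [10] bound their number, independently of size, for planar polygons. Path lifting and the topology of fibers have been studied for planar linkages [11], spherical linkages [12] and endpoint maps of control systems [13]. These results do not bound link speeds in proportion to link errors. Inverting a Jacobian does not give a uniform bound either, because every smooth map from a joint torus to $SO(3)$ has singular points [14].

The contributions of this paper are the following. They concern fixed-base serial revolute arms without joint limits or collision constraints.

- An arm whose successive axes turn through a large enough total angle decomposes into modules. The interface links follow their free attitude geodesics, and every other link rotates at a speed bounded by the errors in its own module (Theorem 1).
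- For every arm, the largest link attitude error determines the minimum transfer time under a link angular speed limit, up to an absolute factor. A size-independent bound under torque limits follows (Theorem 2).
- From rest, the construction gives adaptive tracking with size-independent overshoot and link speed, up to an arm-dependent residual that can be made arbitrarily small (Theorem 3).
- Joint-space interpolation has worst-case overshoot $\Theta(\sqrt n)$ and worst-case time ratio $\Theta(n)$ (Proposition 1).

The proof first bends each module slightly while keeping the attitudes of its ends fixed. The bend provides the control authority needed to cancel the second-order drift of the main motion. This idea comes from Nash's corrugations [16], and the aim of length-independent bounds is familiar from quantitative homotopy theory [17]. Openness is obtained from an indefinite Hessian, following Agrachev and Sarychev [15]. The work here is to make these mechanisms uniform over all arms, with bounded derivatives and with both end configurations prescribed.

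Section 2 fixes the model. Section 3 constructs the motion, and Section 4 treats unknown inertias. Section 5 gives the comparison with joint-space interpolation, and Section 6 concludes.

## 2. Mathematical Preliminaries

### 2.1 Notation and Geometric Preliminaries

For $v\in\mathbb R^3$, let $\hat v$ be the matrix of $v\times\cdot$ and $|v|$ the Euclidean norm. Logarithms of rotations are read as vectors, and matrices carry the operator norm. The distance $d(R,R')\in[0,\pi]$ is the rotation angle of $R'R^\top$. It is the bi-invariant metric on $SO(3)$ in which speed means angular speed.

Fix a smooth nondecreasing $\beta:\mathbb R\to[0,1]$ with $\beta'\le2$, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$.

### 2.2 Manipulator Kinematics

**Assumption 1.** The arm is a serial chain of $n$ rigid links on a fixed base, which is link $0$. Its joints are revolute, actuated and unlimited. Collisions are disregarded.

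Choose the link frames parallel to the base frame at $\theta=0$. The attitudes, spatial joint axes and angular velocities are
$$
R_i(\theta)=e^{\theta_1\hat a_1}\cdots e^{\theta_i\hat a_i},\qquad z_i=R_{i-1}a_i=R_ia_i,\qquad \omega_i=\sum_{j\le i}\dot\theta_jz_j, \tag{1}
$$
where the $a_i$ are constant unit vectors. The link errors between two configurations are
$$
\varepsilon_i=d\big(R_i(\theta^0),R_i(\theta^1)\big),\qquad \varepsilon(\theta^0,\theta^1)=\max_i\varepsilon_i .
$$
Choose $\eta_i$ with $|\eta_i|=\varepsilon_i$ and $R_i(\theta^1)=e^{\hat\eta_i}R_i(\theta^0)$.

Place the origin $o_i$ of frame $i$ on axis $i$. The *length* $\ell$ of the arm is the supremum of $\sum_{j<i}|o_{j+1}-o_j|+|p-o_i|$ over all links $i$ and their material points $p$.

**Remark 1.** Every point of the arm has position error at most $\ell\varepsilon$ and speed at most $\ell\max_i|\omega_i|$. With $\ell$ as the unit of length, the largest logarithmic error on $SE(3)$ is thus within a factor $2$ of $\varepsilon$. Likewise, the largest body twist is within a factor $2$ of $\max_i|\omega_i|$.

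**Remark 2.** For a fixed target and a common scalar gain $\lambda$, the law of [1] requests $\omega_i=\lambda\eta_i$. Take $a_1=e_1$, $a_2=e_2$, the configuration $(b,b)$ and the target $0$. Then
$$
\eta_1-\eta_2=be_2+\tfrac12b^2e_3+O(b^3),\qquad bz_2=be_2+b^2e_3+O(b^3).
$$
For small $b\ne0$ these vectors are not parallel, so the request violates (1).

The angle $\alpha_i$ between $z_i$ and $z_{i+1}$ is constant. Orient the axes so that $\alpha_i\in[0,\pi/2]$. Then $0.9\,\alpha_i\le|z_i-z_{i+1}|\le\alpha_i$.

**Definition 1.** A *segment* is a set of consecutive joints, renumbered $1,\dots,m$. Its *skew* is $\sum_{j<m}\alpha_j$. Its *cumulative coordinates* are $x_j=\theta_1+\dots+\theta_j$, with norm $\|x\|=\max_j|x_j|$. The induced distance on $\mathbb R^m/2\pi\mathbb Z^m$ is denoted $\operatorname{dist}$. Write $\Phi_j(x)=e^{\theta_1\hat a_1}\cdots e^{\theta_j\hat a_j}$ and $\Phi=\Phi_m$.

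A segment of bounded skew may have arbitrarily many joints. In Lemmas 1–4 the skew is at most $\Lambda$, and the positive constants $C,c$ and all $O(\cdot)$ terms depend only on $\Lambda$.

**Lemma 1.**

(a) For each $k\ge1$, $\|D^k\Phi_j\|\le3k^ke^{24\Lambda}$.

(b) If $d(\Phi_j(x),\Phi_j(x'))\le\varepsilon$ for all $j$, then $\operatorname{dist}(x,x')\le(\pi+2\Lambda)\varepsilon$.

**Proof.** (a) In cumulative coordinates,
$$
\Phi_j(x)=\Big(\prod_{l<j}e^{x_l\hat a_l}e^{-x_l\hat a_{l+1}}\Big)e^{x_j\hat a_j}.
$$
Allow complex $x$ with $|\operatorname{Im}x_l|\le1$. Each exponential has norm below $3$, and Rodrigues' formula gives $\|e^{x_l\hat a_l}-e^{x_l\hat a_{l+1}}\|\le8\alpha_l$. The $l$th factor therefore has norm at most $1+24\alpha_l$, so $\|\Phi_j\|\le3e^{24\Lambda}$. For unit vectors $v_1,\dots,v_k$, apply Cauchy's estimate to $\Phi_j(x+\sum t_lv_l)$ on $|t_l|\le1/k$.

(b) Since $\operatorname{dist}\le\pi$, assume $\varepsilon\le1$. Put $E_j=\Phi_j(x')\Phi_j(x)^\top$, and let $\delta_j\in[-\pi,\pi]$ be the joint differences. With $z_j$ the axes at $x$,
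$$
E_j=E_{j-1}e^{\delta_j\hat z_j}, \tag{2}
$$
so $|\delta_j|\le2\varepsilon$.

If $E$ has unit quaternion $(q_0,q)$ with $q_0>0$, define $\chi(E,z)=2\arg(q_0+\mathrm i\,q\cdot z)$. Right multiplication by $e^{\delta\hat z}$ multiplies $q_0+\mathrm i\,q\cdot z$ by $e^{\mathrm i\delta/2}$. In (2) the resulting argument has modulus at most $3\varepsilon/2<\pi/2$. Hence $\delta_j=\chi(E_j,z_j)-\chi(E_{j-1},z_j)$, and
$$
\sum_{j\le l}\delta_j=\chi(E_l,z_l)+\sum_{j<l}\big[\chi(E_j,z_j)-\chi(E_j,z_{j+1})\big].
$$
In modulus, the first term is at most $\varepsilon$, and the $j$th bracket is at most $2\tan(\varepsilon/2)\alpha_j\le2\varepsilon\alpha_j$. ∎

At a configuration $x^0$ of a segment, define
$$
F(y)=\log\big(\Phi(x^0+y)\Phi(x^0)^\top\big)=\log\prod_{j=1}^m e^{(y_j-y_{j-1})\hat z_j},\qquad y_0=0. \tag{3}
$$
By Lemma 1, $F$ is defined for $\|y\|\le c$, and its derivatives up to order five are bounded by $C$ there. Put $J=DF(0)$ and $H=D^2F(0)$. Then
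$$
Jy=y_mz_m+\sum_{j<m}y_j(z_j-z_{j+1}). \tag{4}
$$

### 2.3 Manipulator Dynamics

The equation of motion is
$$
M(\theta)\ddot\theta+\mathcal C(\theta,\dot\theta)\dot\theta+\mathcal G(\theta)=\tau, \tag{5}
$$
where $\mathcal G$ is the gravity torque and $\dot M-2\mathcal C$ is skew-symmetric. The three coefficients are linear in the $4\times4$ pseudo-inertia matrices $L_i\succ0$ of the links [6]. For each arm, $M$ is uniformly positive definite.

## 3. Modular Geometric Motion

The first lemma finds a bend $u$ that costs no first-order motion of the end of a segment, but creates control authority in a direction $\nu$ that may be missing.

**Lemma 2.** There is an absolute $\Lambda_0$ with the following property. Let the skew lie in $[\Lambda_0,\Lambda]$, fix $x^0$, and let $J':\mathbb R^m\to\mathbb R^3$ be any linear map. Then there are a unit vector $\nu$, a linear map $S:\nu^\perp\to\mathbb R^m$ and vectors $u,w\in\ker J\cap\ker J'$ such that
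$$
JS=\mathrm{id},\qquad \nu\cdot H(u,u)=0,\qquad \nu\cdot H(u,w)=1,\qquad \|S\|,\|u\|,\|w\|\le C. \tag{6}
$$

**Proof.** *Step 1: two directions in each cell.* A *cell* is a subsegment with skew in $[1,3]$. A *variation of the cell* is a vector $y$ that changes only its joints. Lemma 1, applied to the cell, gives $|H(y,y)|\le C_{\rm cell}\|y\|^2$ for such $y$, with $C_{\rm cell}$ absolute.

Let $p$ be the first axis of a cell. Summing over its consecutive axes,
$$
\sum_j|p\times(z_j-z_{j+1})|\ge\tfrac12 . \tag{7}
$$
If some $|p\times z_j|\ge1/2$, this follows by telescoping. Otherwise all axes lie within $\pi/6$ of $\pm p$, hence of $p$, since $\alpha_j\le\pi/2$. The chord $z_j-z_{j+1}$ is orthogonal to $z_j+z_{j+1}$, which also points within $\pi/6$ of $p$. The $j$th term is then at least $(\sqrt3/2)\,0.9\,\alpha_j$, which proves (7).

By (7), one vector $f$ of an orthonormal basis of $p^\perp$ satisfies $\sum_j|f\cdot(z_j-z_{j+1})|\ge1/4$. Take $y_j$ to be the signs of these products, with $y_j=0$ at the last joint of the cell and outside it. By (4), $p'=Jy$ satisfies $|p'|\le3$ and $|p\times p'|\ge1/4$. The vector $p$ is also the image of a variation of norm one, which turns the first joint alone. Call $p\times p'/|p\times p'|$ the *normal* of the cell.

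*Step 2: a common plane.* Put $C_0=32^2C_{\rm cell}$, and fix $N\ge7$ with $\tfrac12\cot(3\pi/N)\ge C_0+1$. Cover the unit sphere by $N_0$ sets of angular diameter at most $\pi/3$, and set $\Lambda_0=5NN_0$.

A greedily chosen cell and the gap after it use less than $5$ units of skew. So the segment contains $NN_0$ disjoint cells, and $N$ of their normals lie in one set of the cover. Number those cells $1,\dots,N$ along the segment. Let $\nu$ be the first normal and $\Pi$ the orthogonal projection onto $\nu^\perp$.

Each chosen cell has $\nu\cdot(p\times p')\ge1/8$. Cramer's rule gives a linear map $S_k$ from $\nu^\perp$ to variations of cell $k$, with $\Pi JS_k=\mathrm{id}$ and $\|S_k\|\le32$. In the first cell $p,p'\in\nu^\perp$, so $S=S_1$ satisfies $JS=\mathrm{id}$.

*Step 3: the Hessian is close to an area.* Identify $\nu^\perp$ with $\mathbb C$ so that $\nu\cdot(v\times v')=\operatorname{Im}(\bar vv')$. For $v\in\mathbb C^N$, put $y(v)=\sum_kS_kv_k$ and $Q(v)=\nu\cdot H(y(v),y(v))$. The second-order Baker–Campbell–Hausdorff formula in (3) gives
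$$
H(y(v),y(v))=\sum_kH(S_kv_k,S_kv_k)+\sum_{k<l}JS_kv_k\times JS_lv_l .
$$
Consequently,
$$
\Big|Q(v)-\sum_{k<l}\operatorname{Im}(\bar v_kv_l)\Big|\le C_0|v|^2 .
$$
The sum equals $v^*Av$, where $A_{kl}=\operatorname{sgn}(l-k)/2\mathrm i$. As usual for polygon areas [18], use Fourier modes. Summing geometric series shows that $A$ maps $(e^{2\pi\mathrm i ql/N})_l$, for $q\not\equiv0$, to $\tfrac12\cot(\pi q/N)$ times itself plus a constant vector. These modes are orthogonal to each other and to constants.

Thus $Q\ge|v|^2$ on the complex span of the modes $q=1,2,3$, and $Q\le-|v|^2$ on that of $q=-1,-2,-3$. Each span has real dimension six, and on each $\Pi Jy(v)=\sum_kv_k=0$.

The equations $\nu\cdot Jy=0$ and $J'y=0$ impose only four real conditions. Writing $B=\nu\cdot H$, we obtain $y_\pm\in\ker J\cap\ker J'$ with $B(y_\pm,y_\pm)=\pm1$ and $\|y_\pm\|\le C$. Set $b=B(y_+,y_-)$. Then (6) holds for
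$$
u=y_++\big(b-\sqrt{1+b^2}\big)y_-,\qquad w=y_-/\sqrt{1+b^2}.\qquad ∎
$$

The next lemma makes the bend, performs a prescribed small motion, and undoes the bend.

**Lemma 3.** Let the skew lie in $[\Lambda_0,\Lambda]$. There are $c_1,\rho_1\in(0,1]$, depending only on $\Lambda$, such that the following hold.

(a) If $0<\rho\le1$ and $d(G,\Phi(x))\le c_1\rho^2$, then $\Phi(x')=G$ for some $x'$ with $\|x'-x\|\le\rho$.

(b) Let $0<\varepsilon\le\rho_1$ and $\|x^1-x^0\|\le\varepsilon$. Let $g:[0,1]\to SO(3)$ be a smooth path from $\Phi(x^0)$ to $\Phi(x^1)$ with $\|g'\|\le\varepsilon$ and $\|g''\|\le\varepsilon^2$. Then $x^0$ is joined to $x^1$ by three successive smooth arcs $x(s)$, $s\in[0,1]$, each with $\|x'\|,\|x''\|\le C\varepsilon$. On these arcs $\Phi(x(s))$ equals $g(0)$, $g(s)$ and $g(1)$, respectively.

**Proof.** Use (3) at $x^0$. Put $y^0=0$ and $y^1=x^1-x^0$, and apply Lemma 2 with $J'=DF(y^1)$. For part (a), take $x^0=x^1=x$ and $\varepsilon=0$.

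*Step 1: bending within a fiber.* For $\mu\in\mathbb R$ and $v\in\nu^\perp$, write $U=u+\mu w+rSv$. For $j=0,1$, the map $DF(y^j)$ annihilates $u$ and $w$. Taylor's formula therefore gives $F(y^j+rU)-F(y^j)=r^2G_j(r,\mu,v)$, where
$$
G_j=DF(y^j)Sv+\int_0^1(1-t)\,D^2F(y^j+trU)[U,U]\,dt .
$$
This function is smooth through $r=0$, with bounded first and second derivatives for bounded $(\mu,v)$ and small $r$. In the $C^1$ norm in $(\mu,v)$, it differs by $O(|r|+\varepsilon)$ from
$$
G_*(\mu,v)=v+\tfrac12H(u+\mu w,u+\mu w).
$$
By (6), $v_*=-\tfrac12H(u,u)$ lies in $\nu^\perp$, and $G_*(0,v_*)=0$. The derivative of $G_*$ there is
$$
(\mu,v)\mapsto v+\mu H(u,w), \tag{8}
$$
whose inverse is bounded by $C$ because $\nu\cdot H(u,w)=1$.

For $|r|,\varepsilon\le c$, the contraction mapping theorem now solves $G_j=0$ within $O(|r|+\varepsilon)$ of $(0,v_*)$. The solution is smooth in $r$, with bounded first and second derivatives. The resulting curves $Y_j(r)=y^j+rU$ satisfy
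$$
F(Y_j(r))=F(y^j),\qquad \|Y_j'\|,\|Y_j''\|\le C,\qquad Y_j(r)=y^j+ru+O\big(|r|(|r|+\varepsilon)\big). \tag{9}
$$

*Step 2: the bent segment is regular.* For $r>0$ with $\varepsilon\le r\le c$, equation (9) and $Jw=0$ give
$$
DF(Y_0(r))\,(\mu w/r+Sv)=v+\mu H(u,w)+O(r)(|\mu|+|v|).
$$
By comparison with (8), for small $c$ the map $DF(Y_0(r))$ has a right inverse $P$ with $\|P\|\le C_1/r$.

The map $\zeta\mapsto F(Y_0(r)+P\zeta)$ vanishes at $0$. Its derivative is within $1/2$ of the identity on a ball $|\zeta|\le cr^2$, so its image contains the ball of radius $cr^2/2$. The points used have norm $O(r)$. Taking $r$ to be a small multiple of $\rho$ proves (a).

*Step 3: the main motion.* Take $r=K\varepsilon$, with $K\ge1$ fixed below. By (9), $\Delta=Y_1(r)-Y_0(r)$ has norm at most $\varepsilon+CK^2\varepsilon^2$. This is at most $2\varepsilon$ once $\rho_1$ is small in terms of $K$ and $\Lambda$. Define
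$$
h(s)=\log\big(g(s)g(0)^\top\big),\qquad Z(s,\zeta)=F\big(Y_0(r)+s\Delta+P\zeta\big)-h(s).
$$
The function $Z(\cdot,0)$ vanishes at $s=0,1$. Its second derivative is at most $C_2\varepsilon^2$, with $C_2$ independent of $K$. Hence $|Z(s,0)|\le C_2\varepsilon^2/8$ and $|\partial_sZ(s,0)|\le C_2\varepsilon^2$.

Fix $K$, depending only on $\Lambda$, so large that on $|\zeta|\le C_2\varepsilon^2$,
$$
\|P\zeta\|\le\frac{C_1C_2}{K}\varepsilon\le\varepsilon,\qquad \|\partial_\zeta Z-I\|\le C\cdot3\varepsilon\cdot\frac{C_1}{K\varepsilon}\le\frac12 .
$$
Then fix $\rho_1$ so that all the smallness conditions above hold. By contraction, $Z(s,\zeta)=0$ has a unique solution $\zeta(s)$ in this ball. It is smooth and vanishes at $s=0,1$.

Along this solution $\partial_sZ=O(\varepsilon^2)$, so $\zeta'=O(\varepsilon^2)$. The path $y(s)=Y_0(r)+s\Delta+P\zeta(s)$ thus has $y'=O(\varepsilon)$. Differentiating $F(y(s))=h(s)$ twice gives
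$$
(\partial_\zeta Z)\,\zeta''=h''-D^2F[y',y']=O(\varepsilon^2),
$$
so $y''=P\zeta''=O(\varepsilon)$. The three arcs are $x^0+Y_0(sr)$, $x^0+y(s)$ and $x^0+Y_1((1-s)r)$. ∎

Large errors require a bound on the number of small steps needed to cross a fiber of $\Phi$. A *$\rho$-chain* is a sequence of configurations whose consecutive distances are at most $\rho$.

**Lemma 4.** There is an absolute $\Lambda_1\ge\Lambda_0+\pi$ such that the following holds for skew in $[\Lambda_1,\Lambda]$ and $0<\rho\le1$. Any two configurations in one fiber of $\Phi$ are joined within it by a $\rho$-chain whose length is bounded in terms of $\rho$ and $\Lambda$ only.

**Proof.** *Step 1: an orthogonal chain inside the segment.* Fix $N_1\ge5$ with $(N_1-1)\pi/2\ge\Lambda_0$, and put $\Lambda_1=N_1\pi+\Lambda_0$. Starting at the first joint, mark $N_1$ joints so that the skew between successive marks lies in $[\pi/2,\pi]$. Part I of the segment ends at the last mark. The remainder, part II, has skew at least $\Lambda_0$.

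The joints between two successive marks can make the marked axes orthogonal. Stretching the axes along a great circle gives an angle of at least $\pi/2$. Folding each new axis toward the first replaces the current angle $\psi$ by $|\psi-\alpha_j|$, and so gives an angle of at most $\pi/2$. Continuity supplies the required joint values.

Fix such values once. With the unmarked joints frozen at them, part I is an $N_1$-joint segment with orthogonal successive axes, followed by a constant rotation. Its skew lies in $[\Lambda_0,\Lambda]$.

*Step 2: reduction to that chain.* Move part I along a shortest line in cumulative coordinates to a configuration with the frozen values. Use steps of size at most $c\rho^2$. After each step, restore $\Phi$ by moving part II through at most $\rho/2$, using Lemmas 1(a) and 3(a).

Next move part II to zero in the same way, restoring $\Phi$ with the marked joints only. Each part has diameter $\pi$, and distance in the segment is at most the sum of the distances in its parts. This produces a $\rho$-chain of length $O(\rho^{-2})$.

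Both given configurations have now reached the same fiber of the orthogonal chain, a subset of a torus of fixed dimension $N_1$. Cover that torus by a bounded number of sets of diameter at most $\rho$. A shortest $\rho$-chain in the fiber has at most two points in each set. It remains to show that the fiber is connected.

*Step 3: connectedness.* For an orthogonal chain of $k$ joints, the axes $z_2,\dots,z_k$ determine $\theta_1,\dots,\theta_{k-1}$, and the value of $\Phi$ then determines $\theta_k$. So a fiber is homeomorphic to a space $X_k$ of unit vectors $z_1\perp z_2\perp\dots\perp z_k$ with $z_1,z_k$ prescribed. We use the fact that a compact Hausdorff space is connected if it maps continuously onto a connected Hausdorff space with connected fibers.

On $X_5$, consider the involution $z_3\mapsto-z_3$. The quotient maps onto the torus of pairs $(z_2,z_4)$, and each fiber is a point or a projective line. The quotient is therefore connected. If $X_5$ were disconnected, it would split into two open and closed sets exchanged by the involution. But when $z_2=z_4$ is a common normal of $z_1$ and $z_5$, a circle joins $z_3$ to $-z_3$. Hence $X_5$ is connected.

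For $k>5$, the map to $z_{k-1}$ sends $X_k$ onto a circle, with fibers of type $X_{k-1}$. Induction completes the proof. ∎

**Definition 2.** A *module* is a segment with skew in $[\Lambda_1,3\Lambda_1]$. The module $\mathcal B$ with joints $k+1,\dots,k+m$ has links $k,\dots,k+m$, of which $k$ and $k+m$ are its *interface links*. Its error $\varepsilon_{\mathcal B}$ is the largest $\varepsilon_i$ among its links.

The joints of every arm of skew at least $\Lambda_1$ can be partitioned into modules. Cut greedily whenever the skew reaches $\Lambda_1$, and merge any remainder with the last piece. That piece has skew below $2\Lambda_1+\pi\le3\Lambda_1$.

**Theorem 1.** There are an absolute constant $C_*\ge5$ and a fixed smooth nondecreasing surjection $\sigma:[0,1]\to[0,1]$ with the following property. Let an arm satisfying Assumption 1 be partitioned into modules. Any $\theta^0$ is joined to any $\theta^1$ by a smooth motion on $[0,1]$, constant near both ends, such that:

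1. Every interface link, including the tip, follows its free geodesic $R_k(t)=e^{\sigma(t)\hat\eta_k}R_k(\theta^0)$.
2. Every link $i$ of a module $\mathcal B$ satisfies $|\omega_i|,|\dot\omega_i|\le C_*\varepsilon_{\mathcal B}$.
3. The joint motion of a module depends only on its own axes, the initial and final attitudes of its links, and its two interface vectors $\eta_k$.

**Proof.** Take $\Lambda=3\Lambda_1$, so that all constants are absolute. For a module with end configurations $x^0,x^1$, the relative attitude required of its interfaces is
$$
g(s)=R_k(\theta^0)^\top e^{-s\hat\eta_k}e^{s\hat\eta_{k+m}}R_{k+m}(\theta^0).
$$
This path joins $\Phi(x^0)$ to $\Phi(x^1)$, with $\|g'\|\le2\varepsilon_{\mathcal B}$ and $\|g''\|\le4\varepsilon_{\mathcal B}^2$. Errors relative to link $k$ are at most $2\varepsilon_{\mathcal B}$. By Lemma 1(b), $\operatorname{dist}(x^0,x^1)\le C_3\varepsilon_{\mathcal B}$, where $C_3\ge2$. We construct a path from $x^0$ to $x^1$ with
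$$
\Phi(x(t))=g(\sigma(t)),\qquad \|\dot x\|,\|\ddot x\|\le C\varepsilon_{\mathcal B}. \tag{10}
$$

*Case $C_3\varepsilon_{\mathcal B}>\rho_1$.* Fix an integer $K_1$ with $2\pi/K_1\le c_1\rho_1^2$. Lemma 3(a) gives a $\rho_1$-chain that starts at $x^0$ and lies over $g(j/K_1)$, $j=0,\dots,K_1$. Lemma 4 continues it to $x^1$ within the fiber over $g(1)$. Repeat points if necessary so that this continuation has a fixed number $K_2$ of steps.

Fill each step with the three arcs of Lemma 3(b), taking $\varepsilon=\rho_1$. Use the path $s\mapsto g((j+s)/K_1)$ for step $j<K_1$, and the constant path afterwards. Divide $[0,1]$ into $3(K_1+K_2)$ equal slots, and traverse one arc per slot using $\beta$.

Then $\Phi(x(t))=g(\sigma(t))$ for a function $\sigma$ determined by $K_1,K_2,\beta$ alone. It equals $0$ on the first slot and $1$ on the last. The two derivatives of $x$ are bounded by an absolute constant, which gives (10) because $\varepsilon_{\mathcal B}>\rho_1/C_3$.

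*Case $C_3\varepsilon_{\mathcal B}\le\rho_1$.* If $\varepsilon_{\mathcal B}=0$, keep $x$ constant. Otherwise apply Lemma 3(b) once, with $\varepsilon=C_3\varepsilon_{\mathcal B}$. Traverse the outer arcs in the first and last slots using $\beta$. In between, traverse the middle arc with parameter $\sigma(t)$. This gives (10) with the same $\sigma$.

Now move all modules simultaneously. Since $R_{k+j}(t)=R_k(t)\Phi_j(x(t))$, induction from the base gives claim 1. The same identity, Lemma 1(a) and (10) give $\|\dot R_i\|,\|\ddot R_i\|\le C\varepsilon_{\mathcal B}$, using $\varepsilon_{\mathcal B}\le\pi$. Claim 2 follows from $\hat\omega_i=\dot R_iR_i^\top$. Claim 3 holds by construction. ∎

**Remark 3.** The links of an error-free module do not rotate, whatever happens elsewhere. If the initial and final tip attitudes agree, the arm reconfigures while holding that attitude fixed. Positions are not held fixed.

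**Theorem 2.** Let any arm satisfy Assumption 1, let $\theta^0,\theta^1$ be any configurations, and put $\varepsilon=\varepsilon(\theta^0,\theta^1)$. After enlarging the absolute constant $C_*$, a smooth motion on $[0,1]$, constant near both ends, joins them with
$$
|\omega_i|,\ |\dot\omega_i|\le C_*\varepsilon\qquad(1\le i\le n). \tag{11}
$$
Moreover, the following hold with $C$ absolute.

(a) Under the limit $\max_i|\omega_i|\le\Omega$, the infimal transfer time satisfies
$$
\frac{\varepsilon}{\Omega}\le T_{\min}\le C_*\frac{\varepsilon}{\Omega}\le\frac{\pi C_*}{\Omega}.
$$

(b) If the arm has mass $m_{\rm tot}$ and length $\ell$, a rest-to-rest transfer with $\max_j|\tau_j-\mathcal G_j|\le\bar\tau$ is possible in time $C\sqrt{m_{\rm tot}\ell^2\varepsilon/\bar\tau}$.

(c) If all $\alpha_i\ge\alpha$, where $0<\alpha\le\pi/2$, then over all transfers in unit time,
$$
\sum_i\varepsilon_i^2\le\inf\int_0^1\sum_i|\omega_i|^2\,dt\le\frac C\alpha\sum_i\varepsilon_i^2 .
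$$

**Proof.** For skew at least $\Lambda_1$, (11) follows from Theorem 1. For smaller skew, traverse a shortest line in cumulative coordinates using $\beta$, and apply Lemma 1.

Link $i$ must travel a distance of at least $\varepsilon_i$, which gives the lower bounds in (a) and (c). Rescaling time in (11) gives the upper bound in (a).

For (b), run the motion in time $T$. Each material point has acceleration at most $\ell\max_i\|\ddot R_i\|\le C\ell\varepsilon/T^2$. Therefore
$$
|\tau_j-\mathcal G_j|=\Big|z_j\cdot\int_{\text{links }j,\dots,n}(p-o_j)\times\ddot p\;dm\Big|\le\frac{Cm_{\rm tot}\ell^2\varepsilon}{T^2}.
$$

For (c), a module has at most $1+3\Lambda_1/\alpha$ joints, and a link belongs to at most two modules. Sum the squares of the bounds in Theorem 1. An arm of skew below $\Lambda_1$ has at most $1+\Lambda_1/\alpha$ joints, so (11) suffices for it. ∎

The order in (b) is attained by one joint carrying its mass at distance $\ell$. Part (c) shows that the sum of squared attitude errors, the rotational analogue of the configuration energy in [1], is comparable to the true optimal cost uniformly in $n$.

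## 4. Adaptive Modular Geometric Control

The motion above uses no inertial data, so it can supply feasible required velocities to an adaptive controller. Let $\theta^d$ be a $C^2$ reference with bounded first and second derivatives and link angular speeds at most $\Omega>0$. Let the arm start at rest, with $\varepsilon=\varepsilon(\theta(0),\theta^d(0))>0$, and put $T=\varepsilon/\Omega$.

Let $\theta^*$ be the motion (11) from $\theta(0)$ to $\theta^d(0)$. Define the plan
$$
\theta^p(t)=\begin{cases}\theta^*(t/T),&t\le T,\\[2pt] \theta^d\big(t\,\beta(t/T-1)\big),&t\ge T.\end{cases}
$$
It is $C^2$, uses no future reference values, and equals $\theta^d$ for $t\ge2T$. Lift it to $\mathbb R^n$ with $\theta^p(0)=\theta(0)$.

For gains $\lambda,k_v,\gamma>0$, set $\dot\theta^r=\dot\theta^p+\lambda(\theta^p-\theta)$ and $s=\dot\theta^r-\dot\theta$. By linearity in the parameters, there are known symmetric matrices $W_i$ with
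$$
s^\top(M\ddot\theta^r+\mathcal C\dot\theta^r+\mathcal G)=\sum_i\operatorname{tr}(L_iW_i).
$$
In this section hats denote estimates. Apply the control law of [5] and the update law of [6]:
$$
\tau=\hat M\ddot\theta^r+\hat{\mathcal C}\dot\theta^r+\hat{\mathcal G}+k_vs,\qquad \dot{\hat L}_i=\gamma^{-1}\hat L_iW_i\hat L_i,\qquad \hat L_i(0)\succ0. \tag{12}
$$

**Theorem 3.** Under Assumption 1 and the hypotheses of this section, the solution of (5) and (12) exists for all time. The estimates stay in compact sets of positive definite matrices, and $\varepsilon(\theta(t),\theta^d(t))\to0$. For all $t\ge0$,
$$
\varepsilon(\theta(t),\theta^d(t))\le(C_*+1)\,\varepsilon\,\mathbf 1_{\{t\le2T\}}+\kappa\sqrt\gamma,\qquad \max_i|\omega_i(t)|\le C_*\Omega+\kappa\sqrt\gamma .
$$
Here $\kappa$ may depend on the arm, the reference, $\lambda$ and the initial data, but not on $\gamma$.

**Proof.** On $[0,T]$, the plan has link speeds at most $C_*\Omega$ and error at most $C_*\varepsilon+\Omega T$. On $[T,2T]$, it replays the reference at a rate of at most $5$ and with a lag of at most $2T$. So the plan satisfies both bounds with $\kappa=0$.

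The rest is the Lyapunov argument of [5, 6]. Put
$$
V=\tfrac12s^\top Ms+\gamma\mathcal D,\qquad \mathcal D=\sum_i\Big[\operatorname{tr}(\hat L_i^{-1}L_i)-\log\det(\hat L_i^{-1}L_i)-4\Big].
$$
By (12), $\gamma\dot{\mathcal D}=\sum_i\operatorname{tr}((\hat L_i-L_i)W_i)$. With (5) and the skew-symmetry of $\dot M-2\mathcal C$, this gives $\dot V=-k_v|s|^2$. Since $s(0)=0$, we have $V\le\gamma\mathcal D(0)$.

The sublevel sets of $\mathcal D$ are compact, which confines the estimates. Also $|s|\le\kappa_0\sqrt\gamma$, with $\kappa_0$ independent of $\gamma$. The difference $e=\theta^p-\theta$ obeys $\dot e+\lambda e=s$ and $e(0)=0$. Hence $|e|\le\kappa_0\sqrt\gamma/\lambda$ and $|\dot e|\le2\kappa_0\sqrt\gamma$.

This gives global existence and, through (1) and the boundedness of $\dot\theta^p$, the two residual bounds. Finally $s\in L^2$ and $\dot s$ is bounded, so $s\to0$ and $e\to0$. ∎

## 5. Results

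### 5.1 Performance Comparison

For a fixed target, the standard required velocity $\lambda(\theta^d-\theta)$ generates a straight line in joint space. Take each joint the short way round. The *overshoot* of the line is its largest link error from the target, divided by $\varepsilon$. Its *time ratio* is the least time needed to traverse it under $\max_i|\omega_i|\le1$, divided by $\varepsilon$.

**Proposition 1.** Under Assumption 1, the joint-space line has overshoot at most $C\sqrt n$ and time ratio at most $2n$. For $n=4k\ge64$, the arm with alternating axes $e_1,e_2$ has pairs of configurations with overshoot at least $\sqrt n/6$, and pairs with time ratio at least $n/40$.

**Proof.** By (2), $|\delta_j|\le2\varepsilon$, so (1) bounds the time ratio by $2n$.

For $\varepsilon\le1/2$, equation (2) gives $\eta_j-\eta_{j-1}=\delta_jz_j+O(\varepsilon^2)$. Thus $e^{s\hat\eta_{j-1}}e^{s\delta_j\hat z_j}$ is within $C\varepsilon^2$ of $e^{s\hat\eta_j}$. By bi-invariance, every link stays within $Cn\varepsilon^2$ of its geodesic. The overshoot is then at most $\min(1+Cn\varepsilon,\pi/\varepsilon)=O(\sqrt n)$. For $\varepsilon>1/2$ it is at most $2\pi$.

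For the lower bounds, take $0<b\le1$. Let $\theta^0$ repeat $(0,b,0,-b)$ and let $\theta^1$ repeat $(b,0,-b,0)$. In both configurations every link attitude is within $b$ of the identity, so $\varepsilon\le2b$. Along the line the tip attitude is $G(s)^k$, where
$$
G(s)=e^{sb\hat e_1}e^{(1-s)b\hat e_2}e^{-sb\hat e_1}e^{-(1-s)b\hat e_2}.
$$
Quaternion multiplication shows that the angle $\psi$ of this commutator satisfies
$$
\sin(\psi/4)=\sin(sb/2)\sin((1-s)b/2).
$$
Hence $\psi(0)=0$ and $\psi(1/2)\ge b^2/5$. The tip error is the distance from $k\psi(s)$ to $2\pi\mathbb Z$.

With $b^2=5\pi/k$, this error reaches $\pi$, so the overshoot is at least $\pi/(2b)\ge\sqrt n/6$. With $b=1$, its total variation is at least $k/5$. The tip then travels at least $n/20$, while $\varepsilon\le2$. ∎

### 5.2 Quantitative Analysis

The worst cases over $n$-joint arms and pairs of configurations are as follows.

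| Motion | Respects the joints | Overshoot | Time ratio |
|---|---|---|---|
| Free link geodesics | Not in general | $1$ | $1$ |
| Joint-space line | Yes | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| Theorem 2 | Yes | $\le C_*$ | $\le C_*$ |

The motion (11) turns each joint by at most $2C_*\varepsilon$ and moves each point by at most $C_*\ell\varepsilon$. It therefore also respects joint limits and fixed obstacles whose initial margins exceed these amounts.

For a revolute tree with $k$ leaves, split the tree into chains by always continuing into a branch with the most leaves. A path from the base meets at most $1+\log_2k$ chains. Apply (11) to each chain relative to its attachment link, where errors are at most $2\varepsilon$. Angular velocities add, so the time ratio is at most $2C_*(1+\log_2k)$.

## 6. Conclusion

A serial revolute arm without joint limits or collision constraints can be reconfigured as fast as its disconnected links, up to an absolute factor, under a common angular speed limit. Link attitude errors are therefore a faithful measure of cost for arms of any size. Single links cannot in general follow their free geodesics, but the interfaces of modules with sufficient skew can.

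The constants $C_*$ and $\Lambda_1$ produced by the proof are very large, and no practical values are claimed. The controller tracks a planned correction, and the adaptation gain needed for a given residual depends on the arm. It remains open whether a continuous static feedback can achieve the same bounds for small errors, and whether the logarithm for trees can be removed.
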